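\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{Exact and Optimal Minibatch Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch Gibbs samplers update a variable of a graphical model after reading a random subset of its factors. For variables with $D$ values and local maximum energy $L$, the best previous guarantee keeps a $1-\delta$ fraction of the spectral gap of plain Gibbs sampling at a cost of $O(DL^2/\delta)$ per update. In this paper, we show that the loss can be removed while the cost is lowered. The exact Gibbs update can be simulated from $O(L^2)$ factors in expected time $O(D+DL^2/\log D)$, whatever the degree of the graph. If a constant-factor loss in the gap is acceptable, an unbiased chain runs in expected time $O(D+DL^2/\log^2 D)$ per update. For large degree and $L\ge 2\log D$, we prove that the batch size and both running times are optimal up to constants among memoryless black-box algorithms.
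\end{abstract}

\section{Introduction}

Gibbs sampling draws from a graphical model by replacing one variable at a time with a sample from its conditional distribution. When the variable has $D$ values and belongs to $\Delta$ factors, writing down that distribution takes $D\Delta$ factor evaluations. On densely connected models with large domains, this product limits the number of updates one can afford.

De Sa, Chen and Wong~\cite{desa} showed that the factors can be subsampled without biasing the chain. Their bounds involve the \emph{local maximum energy} $L$, the total range of the factors at one variable, which can be far smaller than $\Delta$. With batch size $\lambda\ge L$, their algorithm MGPMH costs $O(D\lambda+\Delta)$ per iteration, and their Theorem~4 bounds its spectral gap by $\bar\gamma\ge\exp(-L^2/\lambda)\gamma$, where $\gamma$ is the gap of plain Gibbs sampling. The Poisson-Gibbs algorithm of Zhang and De Sa~\cite{poisson} costs only $O(D\lambda)$ and has $\bar\gamma\ge\exp(-4L^2/\lambda)\gamma$ for $\lambda\ge2L$. To our knowledge this is still the best guarantee for the problem.

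These results present minibatching as a tradeoff. A constant fraction of the gap costs $DL^2$ per iteration, and the price grows without bound as the fraction approaches one. This raises two questions: must minibatching slow convergence at all, and is $DL^2$ the right cost? We show that the answer to both is no. Our contributions, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item We simulate the \emph{exact} Gibbs update from at most $e(L^2+L)$ factors on average, in expected time $O(D+DL^2/\log D)$. The resulting chain is the Gibbs chain itself, so $\bar\gamma=\gamma$.
\item For every $\delta\in[0,1/2]$, we give an unbiased reversible chain with $\bar\gamma\ge(1-\delta)\gamma$ whose expected cost per iteration is $O(Q)$, where
\begin{equation}\label{eqQ}
Q=\min\left\{e^L,\;D\Delta,\;D+\frac{\kappa DL^2}{\log^2D}\right\},
\qquad \kappa=\min\left\{\log\frac1\delta,\;\log D\right\}.
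\end{equation}
\item We prove a lower bound of $\Omega(Q)$ for memoryless black-box algorithms. For fixed $\delta>0$ it holds for all $D$, $\Delta$ and $L$. Outside the range $\log D<L<2\log D$ it holds uniformly in $\delta$, including $\delta=0$.
\end{itemize}

\begin{table}[t]
\caption{Expected cost of one iteration and guaranteed fraction of the spectral gap, in the regime $L\ge2\log D$ and $\Delta\ge L^2$. Every chain listed is unbiased.}
\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Cost/Iteration}&$\bar\gamma/\gamma$&\textbf{Notes}\\
\midrule
Gibbs sampling&$O(D\Delta)$&$1$&\\
MGPMH~\cite{desa}&$O(DL^2/\delta+\Delta)$&$1-\delta$&\\
Poisson-Gibbs~\cite{poisson}&$O(DL^2/\delta)$&$1-\delta$&\\
Exponential Bernoulli race~\cite{dughmi}&$O(D^2L^4\log(DL))$&$1$&exact update\\
\midrule
Regen-Gibbs&$O(DL^2)$&$1$&exact update\\
Screen-Gibbs&$O(DL^2\log(1/\delta)/\log^2D)$&$1-\delta$&$D$ large, $\delta\ge D^{-1/8}$\\
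Race-Gibbs&$O(DL^2/\log D)$&$1$&exact update\\
\midrule
Lower bound&$\Omega(\kappa DL^2/\log^2D)$&$1-\delta$&$0\le\delta\le1/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Background and Definitions}

We use the setting of~\cite{desa}. There are $n$ variables with values in $[D]=\{1,\ldots,D\}$, where $D\ge2$, and a finite set $\Phi$ of factors. The target distribution on $[D]^n$ is $\pi(x)\propto\exp(\sum_{\phi\in\Phi}\phi(x))$. We write $x_{i\to v}$ for the state $x$ with variable $i$ set to $v$. Plain Gibbs sampling picks $i$ uniformly and moves to $x_{i\to v}$ with probability proportional to $\pi(x_{i\to v})$. We denote its transition matrix by $T$. Logarithms are natural, and we abbreviate $\ell=\log D$.

\begin{definition}[Graph parameters]
Each factor comes with a known bound $M_\phi>0$ such that $0\le\phi\le M_\phi$. Each variable $i$ comes with a known list $A[i]$ containing every factor that depends on it. The graph has parameters $(D,\Delta,L)$, where $\Delta\ge1$ is an integer and $L\ge1$, if $|A[i]|\le\Delta$ and $\sum_{\phi\in A[i]}M_\phi\le L$ for all $i$.
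\end{definition}

\begin{definition}[Spectral gap]\label{defGap}
A chain $\bar T$ with stationary distribution $\pi$ has spectral gap
\[
\bar\gamma=\min_{f\text{ nonconstant}}\frac{\frac12\sum_{x,y}\pi(x)\bar T(x,y)(f(x)-f(y))^2}{\mathrm{Var}_\pi(f)}.
\]
\end{definition}

For a reversible chain this is one minus the second largest eigenvalue~\cite{levin}. We call a chain \emph{unbiased} if $\pi$ is stationary for it. We charge unit time for a factor evaluation, an operation on real numbers, or a uniform random number. All running times are expectations, and all constants hidden by $O$ and $\Omega$ are absolute. Our algorithms see the graph only through the following interface.

\begin{definition}[Source]
A \emph{source} with scale $L$ on a finite set $V$ is a finitely supported distribution $\nu$ over functions $X:V\to[0,1]$, for which drawing $X\sim\nu$ and evaluating a drawn function at one point each take constant time. Its energies, weights and target are
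\[
U_v=L\,\E[X(v)],\qquad w_v=e^{U_v},\qquad Z=\sum_{v\in V}w_v,\qquad\rho(v)=w_v/Z.
\]
\end{definition}

A state $x$ and a variable $i$ define a \emph{local source} on $[D]$. Choose $\phi\in A[i]$ with probability $M_\phi/L$ and put $X(v)=\phi(x_{i\to v})/M_\phi$; with the remaining probability put $X=0$. Draws take constant time using alias tables built once from the $M_\phi$. Here $U_v=\sum_{\phi\in A[i]}\phi(x_{i\to v})$, so $\rho$ is the conditional distribution of variable $i$. The local source does not depend on the current value $x(i)$.

\subsection{Related Work}

The closest work is that of De Sa, Chen and Wong~\cite{desa} and Zhang and De Sa~\cite{poisson}. Our first algorithm is built on the Poisson-Gibbs transition of the latter. For minibatch Metropolis-Hastings, Zhang, Cooper and De Sa~\cite{tuna} prove a quadratic lower bound on the batch size of stateless unbiased methods, and Yuan and Wang~\cite{yuan} sharpen the gap comparisons. Our bound on the batch size is a Gibbs analogue of the one in~\cite{tuna}, which does not address the dependence on $D$. Chen and Ghahramani~\cite{chen} use bandit algorithms to discard unlikely values of a discrete variable, at the price of some bias.

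Exact sampling from unbiased estimates is the subject of Bernoulli factories. Dughmi, Hartline, Kleinberg and Niazadeh~\cite[Theorem~3.4]{dughmi} sample from exponential weights on $D$ unknown coins, which in our notation is $\rho$, using $O(D^2L^4\log(DL))$ flips. Binary decisions are handled by the two-coin algorithm of Gon\c{c}alves, {\L}atuszy\'nski and Roberts~\cite{twocoin}, which Stumpf-F\'etizon and Gon\c{c}alves~\cite{cascade} compose recursively to obtain polynomial cost. Our upper bounds are therefore of interest mainly for $D>2$. Coupling from the past~\cite{propp} has been used to construct factories for rational functions by Morina et al.~\cite{morina}, and for powers of an unknown distribution by Yan et al.~\cite{yan}. We credit the other standard tools where we use them.

\section{Regen-Gibbs}

In this section we remove the loss in the spectral gap while keeping the cost at $O(DL^2)$. Fix a source with $L\ge1$. A \emph{Poisson batch} $S$ is a multiset of $\mathrm{Poisson}(L^2)$ independent draws. As in~\cite{desa}, we estimate $w_v$ by
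\[
W_S(v)=\prod_{X\in S}\left(1+\frac{X(v)}L\right).
\]
For a $\mathrm{Poisson}(\lambda)$ number of draws and any function $h$, we have $\E\prod_Xh(X)=\exp(\lambda\,\E[h(X)-1])$. It follows that
\begin{equation}\label{eqMoments}
\E[W_S(v)]=w_v,\qquad \E[W_S(u)W_S(v)]=w_uw_v\,e^{\E[X(u)X(v)]}\le e\,w_uw_v.
\end{equation}
For later use we allow known multipliers $c_v>0$, and aim to sample $v$ with probability proportional to $c_vw_v$. Let $\rho_S(v)\propto c_vW_S(v)$.

A sample from $\rho_S$ is biased, because the normalizing constant is random. Poisson-Gibbs corrects for this by letting the batch depend on the current value $u$. It draws $N\sim\mathrm{Poisson}(L)$ further functions, keeps each $X$ with probability $X(u)$ to form a multiset $S'$, and samples from $\rho_{S\cup S'}$.

Our observation is that $S'$ changes each weight by a factor between $1$ and $(1+1/L)^N$, which is typically a constant. We can thus sample from $\rho_{S\cup S'}$ by proposing $v\sim\rho_S$ and accepting when a uniform variable is at most $(1+1/L)^{-N}W_{S'}(v)$. If the first uniform variable is at most $(1+1/L)^{-N}$, the first proposal is accepted whatever $u$ was, and the chain \emph{regenerates}. This event has probability at least $1/e$ and can be recognized without reading any factor. Following the multigamma coupler of Murdoch and Green~\cite{murdoch}, we look back to the most recent regeneration and run forward from there. This gives Algorithm~\ref{algRegen}.

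\begin{algorithm}[t]
\caption{Regen: an exact update from minibatches}\label{algRegen}
\begin{algorithmic}
\STATE \textbf{given:} a source on $V$ with scale $L\ge1$, and multipliers $c_v$ (by default $1$)
\STATE \textbf{sample} $N_k\sim\mathrm{Poisson}(L)$ and $\omega_k\sim\mathrm{Unif}(0,1)$ for $k=1,2,\ldots$ until $\omega_k\le(1+1/L)^{-N_k}$
\STATE $\tau\leftarrow$ the last index $k$
\STATE \textbf{sample} a Poisson batch $S$, and then $u\sim\rho_S$
\FOR{$k=\tau-1$ \textbf{down to} $1$}
\STATE \textbf{sample} a new Poisson batch $S$
\STATE draw $N_k$ functions, and form $S'$ by keeping each $X$ with probability $X(u)$
\STATE $\omega\leftarrow\omega_k$; \textbf{sample} $v\sim\rho_S$
\WHILE{$\omega>(1+1/L)^{-N_k}W_{S'}(v)$}
\STATE \textbf{sample} new $\omega\sim\mathrm{Unif}(0,1)$ and $v\sim\rho_S$
\ENDWHILE
\STATE $u\leftarrow v$
\ENDFOR
\STATE \textbf{return} $u$
\end{algorithmic}
\end{algorithm}

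\begin{theorem}\label{thmRegen}
Algorithm~\ref{algRegen} returns $v$ with probability exactly proportional to $c_vw_v$. Its expected number of draws is at most
\[
(L^2+L)\exp\left(\frac L{L+1}\right)\le e(L^2+L).
\]
It runs in time $O(L^2+C)$, where $C$ is the expected time to sample once from $\rho_S$ for a Poisson batch $S$. Computing $\rho_S$ directly gives $C=O(|V|L^2)$.
\end{theorem}

All proofs are in Appendix~\ref{appProofs}. \emph{Regen-Gibbs} updates the chosen variable by running Algorithm~\ref{algRegen} on its local source. Its trajectories have the same law as those of plain Gibbs sampling. Hence the spectral gap, mixing time and asymptotic variances are all unchanged, under any scan order. For the Potts model used in~\cite{desa}, which has $L=5.09$ and $\Delta=399$, the theorem gives exact updates from fewer than $72$ factors on average.

\section{Screen-Gibbs}

Regen-Gibbs estimates all $D$ energies to constant accuracy, which is more than we need. Call a value \emph{heavy} if $\rho(v)\ge D^{-1/4}$. All but $\sqrt D$ of the values have probability below $D^{-1/2}$, so their energies are at least $\ell/4$ below that of any heavy value. About $L^2/\ell^2$ draws suffice to detect a difference of this size.

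Let $m=\lceil\ell^2\rceil$, and let $D_0$ be an absolute constant such that $4m\le D^{1/8}$ whenever $D\ge D_0$. We look for the heavy values with a truncated form of the median elimination algorithm of Even-Dar, Mannor and Mansour~\cite{evendar}, shown in Algorithm~\ref{algScreen}. The values that it discards are represented by a random subsample with increased weight.

\begin{algorithm}[t]
\caption{Screen$(a)$: choosing candidate values}\label{algScreen}
\begin{algorithmic}
\STATE \textbf{given:} a source on $[D]$ with scale $L$, and a confidence parameter $a$
\STATE $H\leftarrow[D]$
\FOR{$r=1$ \textbf{to} $\lceil\log_2m\rceil$}
\STATE draw $b_r=\lceil32(r+1+a)L^2/\ell^2\rceil$ new functions, and give each $v\in H$ the score $\sum_XX(v)$
\STATE $H\leftarrow$ the $\lceil|H|/2\rceil$ members of $H$ with the highest scores, breaking ties by index
\ENDFOR
\STATE $c_v\leftarrow1$ for $v\in H$, and $c_v\leftarrow m$ for $v\notin H$
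\STATE \textbf{sample} $B\subseteq[D]$ by including each $v$ independently with probability $1/c_v$
\STATE \textbf{return} $(H,c,B)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemScreen}
Let $D\ge D_0$, $L\ge\ell$ and $1\le a\le\ell$. Then Screen$(a)$ makes $O(L^2)$ draws, runs in time $O(aDL^2/\ell^2)$, and has $\E|B|=O(D/\ell^2)$. Each heavy value belongs to $H$ with probability at least $1-e^{-a}$.
\end{lemma}

Screening sometimes misses a heavy value, and we must keep this from biasing the chain. We do so by adding the current value to the candidates, as is done in conditional particle methods~\cite{andrieu}. One iteration of \emph{Screen-Gibbs} picks $i$ uniformly and runs Screen$(\log(4/\delta))$ on the local source. It then sets $x(i)$ to the output of Algorithm~\ref{algRegen} on $V=B\cup\{x(i)\}$, with the multipliers $c$.

\begin{theorem}\label{thmScreen}
Let $D\ge D_0$, $L\ge\ell$ and $D^{-1/8}\le\delta\le1/2$. The transition matrix $\bar T$ of Screen-Gibbs is reversible with respect to $\pi$ and satisfies $\bar T(x,y)\ge(1-\delta)T(x,y)$ for all $x,y$. In particular,
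\[
\bar\gamma\ge(1-\delta)\gamma.
\]
An iteration reads $O(L^2)$ distinct factors on average and takes time $O(DL^2\log(1/\delta)/\ell^2)$.
\end{theorem}

For fixed $\delta$, this is the guarantee of Poisson-Gibbs at a cost smaller by a factor of order $\log^2D$.

\paragraph{Restoring exactness.} Can some of this saving be kept when $\delta=0$? Choose a threshold $\theta$, and flip for each $v$ an independent coin whose odds of heads are $e^{U_v-\theta}$. Given that exactly one coin shows heads, its index has distribution $\rho$, whatever $\theta$ is. This is H\'ajek's rejective sampling~\cite{hajek} with sample size one. A single head is likely when $\theta$ is near $\log Z$. If we use screening only to choose $\theta$, its errors cost time but cause no bias.

We build the coins by using the two-coin algorithm~\cite{twocoin} to drive a gambler's ruin walk, a standard way to raise odds to a power (see, e.g.,~\cite{yan}). The useful feature here is that lopsided coins are cheaper.

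\begin{lemma}\label{lemCoin}
Let $L\ge1$, $\theta\in[0,2L]$ and $g=U_v-\theta$. A coin that shows heads with probability $e^g/(1+e^g)$ can be flipped in time $O(L^2/(1+|g|))$.
\end{lemma}

\begin{algorithm}[t]
\caption{Race: an exact update for large domains}\label{algRace}
\begin{algorithmic}
\STATE \textbf{given:} a source on $[D]$ with $D\ge D_0$ and scale $L\ge\ell$
\LOOP
\STATE $(H,c,B)\leftarrow\text{Screen}(\ell)$
\STATE \textbf{sample} a Poisson batch $S$
\STATE $\hat Z\leftarrow\sum_{v\in B}c_vW_S(v)$; \quad $\theta\leftarrow\min(\log\hat Z,2L)$
\STATE flip the coins of Lemma~\ref{lemCoin} for $v=1,\ldots,D$ in turn, stopping if a second head appears
\STATE \textbf{if} there was exactly one head, \textbf{return} its index
\ENDLOOP
\end{algorithmic}
\end{algorithm}

These ideas give Algorithm~\ref{algRace}. When $L$ is small, we use instead the basic exponential Bernoulli race of~\cite{dughmi}, stopping each trial as soon as it fails.

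\begin{lemma}\label{lemRace}
For any source on $[D]$ with scale $L\ge0$, an exact sample from $\rho$ can be produced in time $O(\min\{e^L,\,D+DL^2/\ell\})$.
\end{lemma}

A set of $D$ unknown coins is a source, in which $X(v)$ is a flip of coin $v$ made when it is first needed. So the lemma also improves the $O(D^2L^4\log(DL))$ flips of~\cite{dughmi} to $O(D+DL^2/\log D)$.

\paragraph{Keeping the batch small.} Algorithm~\ref{algRace} draws new factors for each coin, so it may read many more than $L^2$ distinct factors. To avoid this, we nest it inside Algorithm~\ref{algRegen}. With all $c_v=1$, the distribution $\rho_S$ is itself the target of a source, whose scale is $|S|/L$: pick $X$ uniformly from $S$ and return the function $v\mapsto L\log(1+X(v)/L)$. \emph{Race-Gibbs} is Regen-Gibbs with every sample from $\rho_S$ obtained by applying Lemma~\ref{lemRace} to this source. If $S$ is empty, $\rho_S$ is uniform and we sample it directly.

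\begin{theorem}\label{thmRace}
Race-Gibbs has the same transition matrix as plain Gibbs sampling. An iteration reads at most $e(L^2+L)$ distinct factors on average and takes time $O(\min\{e^L,\,D+DL^2/\ell\})$.
\end{theorem}

\section{Lower Bounds}

We have saved a factor of $\log^2D$ with a constant loss in the gap, and a factor of $\log D$ with none. We now show that neither saving can be increased.

\begin{definition}
A \emph{memoryless black-box algorithm} is given $n$, $D$, the lists $A[i]$, the bounds $M_\phi$ and the current state. It evaluates factors at states of its choice, adaptively and with fresh randomness, and almost surely halts with a next state. It is \emph{$\delta$-accurate} for $(D,\Delta,L)$ if, on every graph with these parameters, its chain is unbiased and has $\bar\gamma\ge(1-\delta)\gamma$.
\end{definition}

Reversibility is not required. Plain Gibbs sampling, MGPMH, Poisson-Gibbs and our three algorithms are all memoryless and black-box. The definition excludes methods that preprocess the factor values or exploit their algebraic form. It also excludes methods that cache estimates between iterations, such as MIN-Gibbs~\cite{desa}.

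\begin{theorem}\label{thmLower}
Let $0\le\delta\le1/2$, and consider an algorithm that is $\delta$-accurate for $(D,\Delta,L)$. Each of the following holds in expectation for one iteration, on some graph with these parameters and from some state.
\begin{enumerate}
\item[(i)] It makes at least $\frac1{20}\min\{e^L,D\}$ factor evaluations.
\item[(ii)] If $L\ge2\ell$, it makes $\Omega(D\min\{\Delta,\kappa L^2/\ell^2\})$ factor evaluations.
\item[(iii)] It reads $\Omega(\min\{\Delta,L^2\})$ distinct factors.
\end{enumerate}
\end{theorem}

For (ii), we raise the energy of one value by a little more than $\log D$, so that it holds most of the probability. A chain with a large gap must find that value. We bound the cost of doing so by a change of measure, as in lower bounds for best-arm identification~\cite{mannor,kaufmann}.

\paragraph{The optimal cost.} Putting the upper and lower bounds together gives our main result.

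\begin{theorem}\label{thmMain}
Let $D\ge2$, $\Delta\ge1$, $L\ge1$ and $0\le\delta\le1/2$, and define $Q$ and $\kappa$ by~\eqref{eqQ}, with $\kappa=\ell$ when $\delta=0$.
\begin{enumerate}
\item[(a)] There is a $\delta$-accurate algorithm whose iterations take time $O(Q)$ and read $O(\min\{\Delta,L^2\})$ distinct factors on average. Its chain is reversible and satisfies $\bar T\ge(1-\delta)T$ entrywise, so $\bar T=T$ when $\delta=0$.
\item[(b)] On its worst graph and state, every $\delta$-accurate algorithm reads $\Omega(\min\{\Delta,L^2\})$ distinct factors on average. Its worst-case expected number of evaluations is $\Omega(Q)$ if $L\le\ell$ or $L\ge2\ell$, and $\Omega(Q/\kappa)$ otherwise.
\end{enumerate}
\end{theorem}

Since $\kappa\le\log(1/\delta)$, the theorem determines the optimal cost for all $D$, $\Delta$ and $L$ when $\delta>0$ is fixed. It also separates two kinds of guarantee. In the regime of Table~\ref{tab}, simulating the exact update costs $\Theta(\log D)$ times as much as running an unbiased chain with half the gap.

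\section{Conclusion}

Minibatching need not slow the convergence of Gibbs sampling. Regen-Gibbs reproduces the Gibbs update from $O(L^2)$ factors, at the $O(DL^2)$ cost that previously guaranteed only a constant fraction of the spectral gap. For $L\ge\log D$, Race-Gibbs lowers this cost by a factor of $\log D$, and Screen-Gibbs lowers it by $\log^2D$ in return for a constant loss in the gap. These two savings are asymptotic: our constant $D_0$ is very large, and we have not tested the algorithms experimentally. Our bounds match except when $\log D<L<2\log D$ and $\delta\to0$, where a factor of at most $O(\log D)$ remains. We leave open that range, and the question of how much can be gained from preprocessing or from memory between iterations.

\appendix
\section{Proofs}\label{appProofs}

We repeatedly use Wald's identity in the following form. If trials are independent and identically distributed, each has a nonnegative cost, and $\tau$ is a stopping time for them, then the expected cost of the first $\tau$ trials is $\E[\tau]$ times the expected cost of one.

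\begin{proof}[Proof of Theorem~\ref{thmRegen}]
We first describe one step as a random map $F:V\to V$. Take a Poisson batch $S$ and, given $S$, independent proposals $v_1,v_2,\ldots\sim\rho_S$. Independently, take $N\sim\mathrm{Poisson}(L)$, draws $Y_1,\ldots,Y_N\sim\nu$, and uniform variables $\xi_1,\ldots,\xi_N$ and $\omega^{(1)},\omega^{(2)},\ldots$ on $(0,1)$. For $u\in V$, let $S'(u)$ be the multiset of those $Y_j$ with $\xi_j\le Y_j(u)$. Define $F(u)=v_t$, where $t$ is the first index with
\[
\omega^{(t)}\le(1+1/L)^{-N}W_{S'(u)}(v_t).
\]
The right side lies in $[(1+1/L)^{-N},1]$. This is therefore rejection sampling, and given $S$, $N$ and $S'(u)$, the value $F(u)$ has distribution $\rho_{S\cup S'(u)}$. Here the union adds multiplicities.

Next we check that $F$ preserves the distribution $\rho^c(v)\propto c_vw_v$. This is the reversibility of Poisson-Gibbs~\cite{poisson}. The multiplicities in $S\cup S'(u)$ are independent Poisson variables with means $L^2\nu(X)(1+X(u)/L)$. Comparing with the means $L^2\nu(X)$ for $S$, we get, for every multiset $s$,
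\[
\Prob(S\cup S'(u)=s)=\Prob(S=s)\,W_s(u)\,e^{-U_u}.
\]
Hence
\[
c_uw_u\,\Prob(F(u)=v)=\E\left[\frac{c_uW_S(u)\,c_vW_S(v)}{\sum_zc_zW_S(z)}\right].
\]
This is symmetric in $u$ and $v$, so $\rho^c$ is preserved.

Say that $F$ regenerates if $\omega^{(1)}\le(1+1/L)^{-N}$. In that case $F$ is the constant map with value $v_1$. The probability of regeneration is
\[
\E[(1+1/L)^{-N}]=\exp\left(-\frac L{L+1}\right).
\]
Let $F_1,F_2,\ldots$ be independent copies of $F$, and let $\tau$ be the first index at which one regenerates. Then $\E[\tau]=\exp(L/(L+1))$. Algorithm~\ref{algRegen} reveals the pair $(N,\omega^{(1)})$ of each map to find $\tau$, reveals the other variables as needed, and returns the value of the constant map $F_1\circ\cdots\circ F_\tau$. Take $u^*\sim\rho^c$ independent of the maps. For each fixed $k$, the value $F_1\circ\cdots\circ F_k(u^*)$ has distribution $\rho^c$, and it equals the output whenever $\tau\le k$. Letting $k\to\infty$ shows that the output has distribution $\rho^c$.

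It remains to bound the cost. One map uses $|S|+N$ draws, with mean $L^2+L$, and Wald's identity gives the bound on draws. Whatever its input, the map needs at most $G$ proposals, where $G$ is the first $t$ with $\omega^{(t)}\le(1+1/L)^{-N}$. Since $\E[G\mid N]=(1+1/L)^N$,
\[
\E[G]=e,\qquad\E[NG]=e(L+1).
\]
Moreover, $G$ is independent of $S$ and the proposals. Drawing the functions, forming $S'(u)$, and generating and testing $G$ proposals thus takes expected time $O(L^2+C)$. This charge does not depend on $u$, so Wald's identity applies to it as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemScreen}]
Let $R=\lceil\log_2m\rceil$, and let $H_r$ be the set after round $r$, so that $|H_r|=\lceil D/2^r\rceil$. Fix a heavy value $v$ and a round $r\le R$. Condition on the earlier rounds, suppose that $v\in H_{r-1}$, and write $h=|H_{r-1}|$. Then $h\ge D/m\ge4\sqrt D$.

Call $u$ \emph{light} if $\rho(u)<D^{-1/2}$. For light $u$, the variable $X(u)-X(v)$ lies in $[-1,1]$ and has mean at most $-\ell/(4L)$. By Hoeffding's inequality, $u$ scores at least as high as $v$ with probability at most
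\[
\exp\left(-\frac{b_r\ell^2}{32L^2}\right)\le e^{-(r+1+a)}.
\]
If $v$ is discarded, then at least $h/2$ members of $H_{r-1}$ score at least as high as $v$. At most $\sqrt D\le h/4$ values are not light, so at least $h/4$ of these members are light. By Markov's inequality this has probability at most $4e^{-(r+1+a)}$. Summing over $r\ge1$,
\[
\Prob(v\notin H)\le\frac{4e^{-a}}{e(e-1)}<e^{-a}.
\]

Because $L\ge\ell$, we have $b_r=O((r+a)L^2/\ell^2)$. The number of draws is $O(R(R+a)L^2/\ell^2)$, which is $O(L^2)$ as $R$ and $a$ are $O(\ell)$. With linear-time selection, round $r$ takes time $O(2^{-r}Db_r)$, and these times sum to $O(aDL^2/\ell^2)$. Sampling $B$ takes time $O(D)$, and $\E|B|\le|H|+D/m\le2D/m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmScreen}]
Put $a=\log(4/\delta)$. Since $4\le D^{1/8}$, we have $1\le a\le\ell/4$, and Lemma~\ref{lemScreen} applies. Fix $i$ and the values of the other variables. Let $K_H(u,v)$ be the probability that variable $i$ moves from $u$ to $v$, given $H$. The distribution of $H$ does not depend on $u$, so the overall probability is $K(u,v)=\E[K_H(u,v)]$.

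Let $\Sigma_{uv}=\sum_{z\in B\cup\{u,v\}}c_zw_z$. For $v\ne u$, the move requires $v\in B$. Given $H$, this event has probability $1/c_v$ and is independent of $\Sigma_{uv}$. So by Theorem~\ref{thmRegen},
\[
K_H(u,v)=\frac1{c_v}\,\E\left[\frac{c_vw_v}{\Sigma_{uv}}\,\middle|\,H\right]=w_v\,\E\left[\frac1{\Sigma_{uv}}\,\middle|\,H\right].
\]
Thus $w_uK_H(u,v)$ is symmetric, and $K$ is reversible with respect to $\rho$. On the diagonal we have $K_H(u,u)=c_uw_u\,\E[1/\Sigma_{uu}\mid H]$ with $c_u\ge1$. In both cases, Jensen's inequality gives
\[
K_H(u,v)\ge\frac{w_v}{\E[\Sigma_{uv}\mid H]}=\frac{\rho(v)}{1+\sum_{z\in\{u,v\}}(c_z-1)\rho(z)}.
\]
With probability at least $1-2e^{-a}=1-\delta/2$, each of $u$ and $v$ is either in $H$ or not heavy. The sum in the denominator is then at most $2mD^{-1/4}\le D^{-1/8}/2\le\delta/2$. Therefore
\[
K(u,v)\ge\frac{1-\delta/2}{1+\delta/2}\,\rho(v)\ge(1-\delta)\rho(v).
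\]
Averaging over $i$ shows that $\bar T$ is reversible with respect to $\pi$ and that $\bar T\ge(1-\delta)T$. The bound on the gap follows from Definition~\ref{defGap}.

Screening makes $O(L^2)$ draws and takes time $O(aDL^2/\ell^2)$, where $a\le3\log(1/\delta)$. The call to Algorithm~\ref{algRegen} makes $O(L^2)$ draws and takes time $O((1+\E|B|)L^2)=O(DL^2/\ell^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemCoin}]
Let $k=\lceil2L\rceil$. We run a walk on the integers from $0$ until it reaches $\pm k$, and report heads if it ends at $k$. In each attempt, a fair coin chooses one of two actions.
\begin{itemize}
\item Draw $\mathrm{Poisson}(L/k)$ functions, and move up by one with probability $e^{-L/k}\prod_XX(v)$.
\item Move down by one with probability $e^{(\theta-2L)/k}$.
\end{itemize}
An attempt takes constant expected time. It moves up and down with probabilities
\[
p_+=\tfrac12e^{(U_v-2L)/k},\qquad p_-=\tfrac12e^{(\theta-2L)/k}.
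\]
Both are at least $1/(2e)$, and $p_+/p_-=e^{g/k}$. By the gambler's ruin formula, the walk ends at $k$ with probability $1/(1+(p_-/p_+)^k)=e^g/(1+e^g)$.

If $g=0$, the expected number of moves is $k^2$. Otherwise a move has mean $\tanh(g/2k)$ and the final position has mean $k\tanh(g/2)$. By optional stopping, the expected number of moves is
\[
\frac{k\tanh(|g|/2)}{\tanh(|g|/2k)}\le\min\left\{k^2,\frac{4k^2}{|g|}\right\}.
\]
The first bound uses $\tanh(ky)\le k\tanh y$. The second uses $|g|\le k$ and $\tanh y\ge y/2$ on $[0,1/2]$. A move takes at most $e$ attempts on average, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemRace}]
We begin with the bound $O(e^L)$. In one trial, pick $v$ uniformly and generate the points of a unit-rate Poisson process on $[0,L]$ in order. At each point, draw $X$ and end the trial in failure with probability $1-X(v)$. If no point causes failure, return $v$. Write $y=L-U_v\in[0,L]$. Failures occur at rate $y/L$, so given $v$ the trial succeeds with probability $e^{-y}$, which is proportional to $w_v$. The expected number of points examined is
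\[
\int_0^Le^{-ty/L}\,dt=e^{-y}\int_0^Le^{(L-t)y/L}\,dt\le e^{-y}(e^L-1).
\]
Since also $1\le e^Le^{-y}$, the expected time of a trial is $O(e^L)$ times its probability of success. Repeating until success gives a sample from $\rho$ in time $O(e^L)$.

Now suppose that $e^L>D+DL^2/\ell$. Then $L>\ell$, and so $e^L>D(1+\ell)>e$, which gives $L>1$. If $D<D_0$, the lemma follows from Theorem~\ref{thmRegen}. If $D\ge D_0$, we use Algorithm~\ref{algRace}, whose rounds are independent and identically distributed. Note that $\theta\in[0,2L]$, because $B$ is nonempty and so $\hat Z\ge1$.

\emph{Exactness.} Given $\theta$, a round returns $v$ with probability
\[
\frac{w_ve^{-\theta}}{\prod_z(1+w_ze^{-\theta})}.
\]
This remains proportional to $w_v$ after averaging over $\theta$, so the output has distribution $\rho$.

\emph{Number of rounds.} Summing over $v$, a round succeeds given $\theta$ with probability at least $se^{-s}$, where $s=Ze^{-\theta}$. There are at most $D^{1/4}$ heavy values, so by Lemma~\ref{lemScreen} they all lie in $H$ with probability at least $1-D^{-3/4}\ge1/2$. Condition on such an $H$. As $B$ and $S$ are independent, \eqref{eqMoments} gives $\E[\hat Z]=Z$ and
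\[
\E[\hat Z^2]\le e\,\E\Big[\Big(\sum_{v\in B}c_vw_v\Big)^2\Big]
=e\Big(Z^2+(m-1)\sum_{v\notin H}w_v^2\Big)\le e(1+mD^{-1/4})Z^2\le2eZ^2.
\]
The Paley--Zygmund inequality gives $\Prob(\hat Z\ge Z/2)\ge1/(8e)$, and Markov's inequality gives $\Prob(\hat Z>50Z)\le1/50$. So $Z/2\le\hat Z\le50Z$ with probability at least $1/40$. Since $\log Z\le L+\ell\le2L$, the number $e^\theta$ lies between $\hat Z$ and $Z$, and on this event $s\in[1/50,2]$. A round therefore succeeds with probability at least an absolute constant.

\emph{Cost of a round.} Screening takes time $O(DL^2/\ell)$, and computing $\hat Z$ takes time $O(DL^2/\ell^2)$. Now fix any $\theta$. Each coin with $U_v-\theta\le-\ell/2$ takes time $O(L^2/\ell)$ by Lemma~\ref{lemCoin}. Each other coin takes time $O(L^2)$ and shows heads with probability at least $1/(1+\sqrt D)$. Whether a coin is flipped depends only on the earlier coins, and a round has at most two heads. Hence the expected number of these other coins that are flipped is at most $2(1+\sqrt D)$. The coins take total time $O(DL^2/\ell+\sqrt DL^2)=O(DL^2/\ell)$, and Wald's identity completes the proof.
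\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRace}]
The functions $L\log(1+X(v)/L)$ take values in $[0,1]$. With scale $L'=|S|/L$, the source built from $S$ has energies $\sum_{X\in S}\log(1+X(v)/L)=\log W_S(v)$, so its target is $\rho_S$. It reads only factors that are already in $S$. Exactness and the bound on distinct factors now follow from Theorem~\ref{thmRegen}. Since $|S|\sim\mathrm{Poisson}(L^2)$ and $e^t-1\le t+t^2$ on $[0,1]$,
\[
\E[L'^2]=L^2+1,\qquad\E[e^{L'}]=\exp\big(L^2(e^{1/L}-1)\big)\le e^{L+1}.
\]
By Lemma~\ref{lemRace}, the quantity $C$ in Theorem~\ref{thmRegen} is $O(\min\{e^L,D+DL^2/\ell\})$. The additional $O(L^2)$ is within this bound, because $L^2\le e^L$ and $\ell\le D$.
\end{proof}

For the lower bounds we use graphs with one variable and $\Delta$ factors, each with bound $M_\phi=L/\Delta$. Such a graph is given by a table $Y\in[0,1]^{\Delta\times D}$, with $\phi_j(v)=(L/\Delta)Y_{jv}$, and an evaluation reads one entry. Plain Gibbs sampling has $\gamma=1$ on these graphs. We always start the algorithm from a uniformly random state. A lower bound on the cost averaged over random tables and states then holds for some fixed table and state. We need two lemmas.

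\begin{lemma}\label{lemFlow}
Let $J\subset[D]$ have $\alpha=|J|/D\in(0,1/2]$. Suppose that the energy is constant on $J$ and constant off $J$, and is higher on $J$ by $g\ge0$. Then one iteration of a $\delta$-accurate algorithm ends outside $J$ with probability at most
\[
(1-\alpha)\left(\delta+\frac{1-\delta}{1+\alpha(e^g-1)}\right).
\]
If $g=0$, the probability is exactly $1-\alpha$.
\end{lemma}

\begin{proof}
If $g=0$, the uniform distribution is stationary, which gives the last claim. In general, let $p=\pi(J)\ge\alpha$ and $F=\sum_{u\in J,v\notin J}\pi(u)\bar T(u,v)$. By stationarity, the flow into $J$ also equals $F$. Definition~\ref{defGap}, applied to the indicator of $J$, gives $F\ge(1-\delta)p(1-p)$. As $\pi$ is uniform on $J$ and on its complement, the iteration ends in $J$ with probability
\[
\alpha\left(1-\frac Fp\right)+(1-\alpha)\frac F{1-p}=\alpha+\frac{F(p-\alpha)}{p(1-p)}\ge\alpha+(1-\delta)(p-\alpha).
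\]
So it ends outside $J$ with probability at most $\delta(1-\alpha)+(1-\delta)(1-p)$. Finally, $1-p=(1-\alpha)/(1+\alpha(e^g-1))$.
\end{proof}

\begin{lemma}\label{lemTest}
Let $\Delta\ge16$, $0<\epsilon\le3/4$ and $0<\eta\le0.9$. Put $k_1=\lfloor7\Delta/8\rfloor$ and $k_0=k_1-\lceil\epsilon\Delta\rceil\ge0$. Under $\Prob_i$, let a string of $\Delta$ bits be uniform among those with $k_i$ ones. Suppose that a randomized procedure adaptively reads $N$ distinct bits and then accepts or rejects, with $\Prob_0(\mathrm{accept})\ge1/2$ and $\Prob_1(\mathrm{accept})\le\eta\,\Prob_0(\mathrm{accept})$. Then
\[
\E_0[N]=\Omega\left(\min\left\{\Delta,\frac{\log(1/\eta)}{\epsilon^2}\right\}\right).
\]
\end{lemma}

\begin{proof}
We may assume that $\E_0[N]\le\Delta/640$, so that $\Prob_0(N>\Delta/16)\le1/40$. Modify the procedure to reject rather than read more than $\Delta/16$ bits. Its new acceptance probabilities satisfy $p_0\ge0.95\,\Prob_0(\mathrm{accept})\ge0.475$ and $p_1\le\eta p_0/0.95$.

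Suppose that $j\le\Delta/16$ bits have been read and $s$ of them were ones. Under $\Prob_i$, the next new bit is one with probability $q_i=(k_i-s)/(\Delta-j)$. Under $\Prob_1$, at least $3\Delta/4$ ones and $\Delta/16$ zeros remain unread. Writing $\mathrm{kl}$ for the relative entropy between Bernoulli distributions,
\[
\mathrm{kl}(q_0,q_1)\le\frac{(q_0-q_1)^2}{q_1(1-q_1)}\le\frac{(k_1-k_0)^2}{(3\Delta/4)(\Delta/16)}\le22\left(\epsilon+\frac1\Delta\right)^2.
\]
By the chain rule for relative entropy and the data processing inequality,
\[
\mathrm{kl}(p_0,p_1)\le22\,(\epsilon+1/\Delta)^2\,\E_0[N].
\]
In particular $p_1>0$. Let $h(y)=\log y-1+1/y$, which is positive and increasing for $y>1$. Then
\[
\mathrm{kl}(p_0,p_1)\ge p_0\log\frac{p_0}{p_1}-p_0+p_1=p_0\,h(p_0/p_1)\ge0.475\,h(0.95/\eta).
\]
The ratio $h(0.95/\eta)/\log(1/\eta)$ is continuous and positive on $(0,0.9]$ and tends to $1$ as $\eta\to0$, so it is bounded away from zero. Hence $\E_0[N]=\Omega(\log(1/\eta)\min\{\epsilon^{-2},\Delta^2\})$. The lemma follows because $\log(1/\eta)\ge0.1$.
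\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLower}]
(i) Let $J$ be any set of $\max\{1,\lfloor De^{-L}\rfloor\}$ values. Its density satisfies
\[
e^{-L}/2\le\alpha\le1/\min\{e^L,D\}\le1/2.
\]
Compare the zero table with the table that is one in the columns of $J$ and zero elsewhere. The second has $g=L$ and $\alpha(e^g-1)\ge(1-1/e)/2>0.3$. By Lemma~\ref{lemFlow}, the probability of ending outside $J$ is $1-\alpha$ on the first table and at most $0.9(1-\alpha)$ on the second. These differ by at least $1/20$. With the same random choices, the two runs agree until a column of $J$ is read. So on the zero table the algorithm reads a column of $J$ with probability at least $1/20$. Averaging over all such $J$ gives $\alpha\,\E[N]\ge1/20$, where $N$ is the number of evaluations on the zero table. This proves (i). It also shows that some factor is read with probability at least $1/20$.

(ii) If $\Delta<16$ or $L<8$, the claimed bound is $\Omega(D)$, which follows from (i). Otherwise, put $g=\frac54\ell+1$ and $\epsilon=g/L$. Then $\epsilon\le\frac58+\frac18=\frac34$ and $g\le3\ell$. Take $k_0$ and $k_1$ as in Lemma~\ref{lemTest}. Under $\Prob_0$, let the columns be independent uniform strings with $k_0$ ones, so that all energies are equal.

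Fix $v$. Under $\Prob_1$, give column $v$ instead $k_1$ ones, which raises its energy by at least $g$. View the algorithm as a procedure that reads column $v$, with the other columns and the starting state as part of its own randomness. Let it accept when the next state is not $v$. By Lemma~\ref{lemFlow} with $J=\{v\}$, the hypotheses of Lemma~\ref{lemTest} hold with
\[
\eta=\delta+De^{-g}=\delta+D^{-1/4}/e\le\min\{0.81,\;2e^{-\kappa/4}\}.
\]
Thus $\log(1/\eta)\ge\max\{0.2,\kappa/4-\log2\}\ge\kappa/20$. The expected number of evaluations in column $v$ under $\Prob_0$ is therefore $\Omega(\min\{\Delta,\kappa L^2/\ell^2\})$. Since $\Prob_0$ does not depend on $v$, we can sum over the $D$ columns.

(iii) If $\Delta<16$ or $L<3$, use the last sentence of the proof of (i). Otherwise, put $\epsilon=2/L$, take $k_0$ and $k_1$ as in Lemma~\ref{lemTest}, and fix a set $J$ of $\lfloor D/2\rfloor$ values, so that $1/3\le\alpha\le1/2$. Let every column in $J$ be a copy of one random string from that lemma, and let all other entries equal $k_0/\Delta$. The energies are equal under $\Prob_0$, and are higher on $J$ by at least $2$ under $\Prob_1$. Accept when the next state is outside $J$. As $\alpha(e^2-1)\ge2$, Lemma~\ref{lemFlow} allows $\eta=2/3$. The number of distinct factors read is at least the number of distinct bits read, so Lemma~\ref{lemTest} gives (iii).
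\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
(a) Note that $\log2\le\kappa\le\ell$, and that none of our algorithms reads more than $\Delta$ distinct factors. If $Q=D\Delta$, use plain Gibbs sampling; in this case $\Delta\le1+L^2/\ell=O(L^2)$. If $Q=e^L$, use Race-Gibbs. Otherwise $Q=D+\kappa DL^2/\ell^2<e^L$, and so $L>\ell$. If $D<D_0$ or $\delta<D^{-1/8}$, then $\kappa=\Omega(\ell)$, and Race-Gibbs takes time $O(Q)$ by Theorem~\ref{thmRace}. In the remaining case $\kappa=\log(1/\delta)$, and we use Screen-Gibbs and Theorem~\ref{thmScreen}.

(b) The bound on distinct factors is Theorem~\ref{thmLower}(iii). If $L\le\ell$, then $Q\le e^L=\min\{e^L,D\}$, and part (i) applies. If $L\ge2\ell$, then $\kappa L^2/\ell^2\ge1$, so $Q\le2D\min\{\Delta,\kappa L^2/\ell^2\}$, and part (ii) applies. If $\ell<L<2\ell$, then $Q\le(1+4\kappa)D$, and part (i) gives a lower bound of $D/20=\Omega(Q/\kappa)$.
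\end{proof}

\end{document}
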